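# Average-Case Analysis of Greedy Matching under Arbitrary I.I.D. Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy matching lets nearby devices pair up for resource sharing without a controller. Gao, Courcoubetis and Duan gave average performance ratios of 86.5% on paths, 76% on grids and 79% on Erdős–Rényi graphs, each for particular discrete weight distributions. We allow every i.i.d. nonnegative weight distribution with finite positive mean, with ties broken by independent random edge labels. On long paths the optimal guarantee is $1-e^{-2}$. On large square grids we prove 83%, using published exact series coefficients. On large Erdős–Rényi graphs the optimal guarantee over all densities is an explicit constant $\rho_*\in[0.807,0.808)$. The same constant is optimal for every nearly regular graph sequence of diverging degree. Finally, an entropy argument gives $2/3$ on every finite regular graph, and $3/4$ if the graph is also triangle-free.

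## 1 Introduction

Mobile devices in close range can trade spare data allowance, storage or energy over device-to-device (D2D) links. Deciding who trades with whom is a maximum weight matching problem. The greedy algorithm needs only local information, but in the worst case it obtains half of the optimum.

Gao, Courcoubetis and Duan [1] studied the ratio of the expected greedy weight to the expected optimal weight when edge weights are i.i.d. Their bounds depend on the distribution:

- On paths, 86.5% is proved for equiprobable values.
- On grids, the closed-form bound concerns two equiprobable values and falls to 74.3% as they separate. The figure 76% is computed for equally spaced equiprobable values.
- On $G(n,c/n)$, 79% is a numerical evaluation for weights uniform on $\{1,2\}$, through a tree approximation proved for $c<1$.

A network operator seldom knows the distribution of sharing benefits, so we seek guarantees that do not depend on it. The following results hold for every nonnegative distribution with finite positive mean, when ties are broken by independent random edge labels.

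- *Linear networks:* The optimal asymptotic guarantee is $1-e^{-2}$.
- *Grid networks:* The asymptotic ratio is at least 83%.
- *Random and nearly regular networks:* The optimal asymptotic guarantee for $G(n,p)$ over all $p$ is $\rho_*\in[0.807,0.808)$. It is also optimal for any graph sequence with average degree $d\to\infty$ and degree variance $o(d^2)$.
- *All regular networks:* The ratio is at least $2/3$ on every finite regular graph and at least $3/4$ on every triangle-free one. No assumption on size or girth is needed for the first bound.

For paths and $G(n,p)$ we also obtain the optimal constants in the setting of [1], where weights take finitely many values and ties are broken by vertex numbers. Our results for grids and other regular graphs do not cover that tie rule. For particular distributions, the bounds of [1] can exceed our uniform ones.

Section 2 reviews earlier work and Section 3 sets up the model. Sections 4–7 treat the four classes in turn, and Section 8 concludes. Proofs are in the appendices.

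## 2 Related Work

Matching by locally heaviest edges is due to Preis [2] and Hoepman [3]. Dyer and Frieze [4] showed that even a uniformly random edge order gives only $1/2+o(1)$ on some graphs, so a structural assumption is necessary. For unweighted regular graphs, Guruganesh and Singla [5, Theorem 18] proved $1-1/e$. This is the best bound valid for all degrees that we know of, and Section 7 improves it while allowing weights. Gamarnik and Goldberg [6] computed the greedy weight on regular graphs of large girth.

Dyer, Frieze and Pittel [7] analyzed unweighted greedy matching on sparse random graphs, and Spencer [8] treated large degree by a branching process. The maximum matching of a sparse random graph was determined by Karp and Sipser [9]. Bordenave, Lelarge and Salez [10] extended their formula to locally convergent sequences. The two limit curves compared in Section 6 come from these works.

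In physics, random-order greedy matching is called random sequential adsorption of dimers. Its rate equations and its solution on the line are classical [11], and Caser and Hilhorst [12] derived coverage bounds for such models. Gan and Wang [13] enumerated its time series on the square lattice and extrapolated it numerically. We turn their coefficients into inequalities valid at all times, using the standard interpolation method for discrete moment problems [14].

## 3 System Model and Problem Formulation

### 3.1 System Model

Let $G=(V,E)$ be a finite simple graph with at least one edge. The edge weights are independent with common law $F$ on $[0,\infty)$. Throughout, $F$ has finite positive mean.

### 3.2 Preliminaries of the Greedy Algorithm

In each round, every free vertex proposes along its heaviest edge to a free neighbor, and mutual proposals are matched. We consider two tie rules.

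- **Label rule (our default).** Each edge has an independent uniform label in $[0,1]$, and the larger label wins.
- **Index rule (as in [1]).** Vertices are numbered in advance, and the neighbor with the larger number wins. On a path, the numbers decrease from left to right.

The rules agree almost surely when $F$ has no atoms. Under either rule, the output is that of a sequential scan of the edges by decreasing weight. Equal weights are scanned by decreasing label, or lexicographically by the larger and then the smaller endpoint number. Under the label rule the scan order is uniformly random, so $O(\log|V|)$ rounds suffice with high probability [15].

### 3.3 Problem Statement for Average-Case Analysis

Define
$$
PR(G,F)=\frac{\mathbb E[\text{greedy weight}]}{\mathbb E[\text{maximum matching weight}]},
\qquad \rho(G)=\inf_F PR(G,F).
$$
For a random graph, both expectations also average over the graph.

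Let $G_p$ retain each edge of $G$ independently with probability $p$. Let $g_G(p)$ be the expected fraction of vertices covered by greedy matching on $G_p$ in uniformly random edge order. Let $h_G(p)$ be the expected fraction covered by a maximum matching of $G_p$.

**Lemma 1.** *We have $\rho(G)=\inf_{0<p\le1}g_G(p)/h_G(p)$. Moreover, if $G$ has mean degree $d$ and mean squared degree $d_2$, then*
$$
g_G(p)/h_G(p)\ge 1-2p\,d_2/d. \tag{1}
$$

The proof slices the weights into layers. This device is classical for greedy algorithms [16], and [1] uses it to bound the optimum on paths.

For $v\in V$, let $N_k(v)$ count the edge sequences $(e_1,\dots,e_k)$, with repetitions allowed, in which each $e_i$ meets $\{v\}\cup e_1\cup\dots\cup e_{i-1}$. The next lemma is a direct consequence of the classical rate equations.

**Lemma 2.** *There is a bounded nonnegative integer random variable $J_v$ with $\mathbb E J_v^k=N_k(v)$ for all $k$, such that for every $p\in[0,1]$, random-order greedy matching on $G_p$ leaves $v$ free with probability $\mathbb E(1-p)^{J_v}$.*

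Both lemmas are proved in Appendix A.

## 4 Average-Case Analysis in 1D Linear Networks

Let $P_n$ be the path on $n$ vertices.

**Proposition 1.**

*(a) Under the label rule, $\lim_{n\to\infty}\rho(P_n)=1-e^{-2}$.*

*(b) Under the index rule, every law $F$ on $K$ values satisfies*
$$
\liminf_{n\to\infty}PR(P_n,F)\ge 1-\Big(\frac{K-1}{K+1}\Big)^K .
$$
*This constant is optimal for each $K$.*

The proof is in Appendix B. The bound in (b) was proved in [1] for $K=2$ and for equiprobable values. Part (b) shows that no other choice of probabilities is worse.

## 5 Average-Case Analysis in 2D Grid Networks

Let $\Gamma_n$ be the $n\times n$ grid, with $n\ge25$, and write $q=1-p$.

### 5.1 Average Performance of the Optimal Matching

Isolated vertices, and leaves that compete for neighbors, force some vertices to remain uncovered.

**Proposition 2.** *For $0\le p\le1$,*
$$
h_{\Gamma_n}(p)\le \bar h(p):=1-q^4-32p^3q^7 .
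$$

The proof is in Appendix C.

### 5.2 Average Performance of the Greedy Algorithm

By Lemma 2, finitely many local counts control the greedy matching for all $p$ at once. We can therefore analyze the whole grid without deleting edges to break its cycles.

**Proposition 3.** *For $0\le p\le1$ we have $g_{\Gamma_n}(p)\ge(1-24/n)^2\,\underline g(p)$, where*
$$
\underline g(p)=p\big[0.888+0.825q+0.452(q^2+q^3+q^4)+0.297q^5+0.109(q^6+q^7+q^8+q^9)\big].
$$

The proof, in Appendix D, uses twelve coefficients from [13]. At $p=1$ it gives limiting coverage at least $0.888$, against the numerical estimate $0.9068$ in [13].

### 5.3 Average Performance Ratio

**Proposition 4.** *Under the label rule, $\rho(\Gamma_n)\ge0.83\,(1-24/n)^2$ for all $n\ge25$.*

The proof is in Appendix E.

## 6 Average-Case Analysis in $G(n,p)$ and Nearly Regular Networks

For $x>0$, define
$$
\Phi(x,z)=2-z+z\ln z-e^{-xz},\qquad
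\kappa(x)=\min_{0<z\le1}\Phi(x,z),\qquad
\rho_*=\inf_{x>0}\frac{x}{(1+x)\kappa(x)} .
$$

**Proposition 5.** *We have $0.807\le\rho_*<0.808$. Under the label rule, $\rho(G)\to\rho_*$ along any sequence of graphs with average degree $d\to\infty$ and degree variance $o(d^2)$. In particular,*
$$
\lim_{n\to\infty}\ \inf_{0<p\le1}\ \inf_F PR(G(n,p),F)=\rho_* .
$$

The proof is in Appendix F. The proposition covers complete graphs, hypercubes and balanced complete bipartite graphs, and it allows the weight law to vary with the graph. For $G(n,p)$, the constant is unchanged in the setting of [1].

**Proposition 6.** *Under the index rule, for every fixed finitely supported $F$ and every sequence $p_n\in(0,1]$,*
$$
\liminf_{n\to\infty}PR(G(n,p_n),F)\ge\rho_* .
$$
*No larger constant has this property.*

The proof is in Appendix G.

## 7 Extension to All Regular Networks

At bounded degree, short cycles can matter and there need be no limiting tree. We instead prove a differential inequality valid in every regular graph.

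**Proposition 7.** *Let $G$ be $d$-regular, and let $\tau$ be the average number of triangles containing an edge. Put $C_0=(d-1)^2-\tau$ and $\theta(t)=g_G(1-e^{-t})$. Then, for all $t\ge0$,*
$$
\theta'\ge d-(2d-1)\theta+\frac{C_0}{d}\,\theta^2 .
$$

The proof, in Appendix H, counts the edges with exactly one free endpoint in two ways and inserts the resulting identity into a relative entropy. Integrating the inequality gives the following guarantee.

**Proposition 8.** *Under the label rule, every finite regular graph $G$ of degree $d\ge1$ satisfies $\rho(G)\ge2/3$. If $G$ is triangle-free, then $\rho(G)\ge3/4$. If $d\ge3$, then*
$$
\rho(G)\ge1-\frac{(d-1)^2}{4C_0}\ge\frac34-\frac1{4(d-2)} .
$$

The proof is in Appendix I.

## 8 Conclusions

With random tie-breaking, the good average performance of greedy matching on paths, grids, Erdős–Rényi graphs and regular graphs holds for all i.i.d. nonnegative weights of finite positive mean. Our asymptotic constants for paths, for $G(n,p)$ and for nearly regular graphs of diverging degree are optimal. We do not claim that $0.83$, $3/4$ or $2/3$ is optimal. A natural question is whether $\rho(G)\ge\rho_*$ for every regular graph.

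## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* Put $p(s)=\Pr(w_e>s)$. Let $\gamma(s)$ be the expected fraction of vertices covered by selected edges of weight greater than $s$. A matching $M$ has weight $\int_0^\infty|\{e\in M:w_e>s\}|\,ds$, and the edges of weight greater than $s$ are distributed as $G_{p(s)}$. Hence, under either tie rule,
$$
PR(G,F)\ge\frac{\int_0^\infty\gamma(s)\,ds}{\int_0^\infty h_G(p(s))\,ds}. \tag{2}
$$
These edges are scanned first. Under the label rule their order, given the set, is uniform, so $\gamma(s)=g_G(p(s))$. This proves the lower bound on $\rho(G)$. Weights equal to $1$ with probability $p$ and $0$ otherwise give exactly $g_G(p)/h_G(p)$, which proves equality.

An isolated edge of $G_p$ is selected in any order. Therefore
$$
g_G(p)\ge\frac2{|V|}\sum_{uv\in E}p\big(1-p(\deg u+\deg v)\big)=dp-2d_2p^2 .
$$
Together with $h_G(p)\le dp$, this gives (1). ∎

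*Lemma 2.* Give each edge an independent exponential clock of rate one, and select the edge when its clock rings if both ends are free. At time $t$ this is random-order greedy matching on $G_p$ with $p=1-e^{-t}$. In particular $g_G$, like $h_G$, is nondecreasing.

Let $Q_S(t)$ be the probability that all vertices of $S$ are free at time $t$. An edge with two free ends has not yet rung, so
$$
Q_S'=-\sum_{e:\,e\cap S\ne\emptyset}Q_{S\cup e}. \tag{3}
$$
Iterating (3) shows that $(-1)^kQ_{\{v\}}^{(k)}(t)\ge0$, with value $N_k(v)$ at $t=0$. By Bernstein's theorem on completely monotone functions, $Q_{\{v\}}$ is the Laplace transform of a probability measure on $[0,\infty)$.

It is also a polynomial in $p$, hence in $e^{-t}$. By uniqueness of Laplace transforms, the measure is supported on finitely many nonnegative integers. Take it as the law of $J_v$. ∎

## Appendix B: Proof of Proposition 1

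(a) The classical solution on the line [11] is $g_{P_n}(p)\to1-e^{-2p}$. For $p<1$, counting maximal runs of retained edges as in [1] gives
$$
h_{P_n}(p)\to2\sum_{\ell\ge1}(1-p)^2p^\ell\lceil\ell/2\rceil=\frac{2p}{1+p}.
$$
The limit $2p/(1+p)$ is also correct at $p=1$. Both convergences are uniform, since the functions are monotone and the limits continuous. Inequality (1) handles $p$ near zero. Thus
$$
\rho(P_n)\to\inf_{0<p\le1}\frac{(1+p)(1-e^{-2p})}{2p}.
$$
The logarithmic derivative of this quotient is $2/(e^{2p}-1)-1/(p(1+p))\le0$, so the infimum is at $p=1$.

(b) For $K=1$ the algorithm is optimal. Let $K\ge2$, and number the values in decreasing order, with probabilities $\pi_1,\dots,\pi_K\in(0,1)$.

Split the path at a vertex $v$ far from both ends, keeping $v$ in each half. Let $a_k$ and $b_k$ be the limiting probabilities that $v$ is free after the first $k$ weight classes are scanned in the left and right half respectively. The left edge wins ties, so
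$$
a_k=1-\sum_{j\le k}\pi_ja_j,\qquad b_k=1-\sum_{j\le k}\pi_jb_{j-1},\qquad a_0=b_0=1 .
$$
The limits exist because the corresponding recursions in the length of a half are affine and triangular, with diagonal entries $-\pi_k$ and $0$. Solving gives $a_k=\prod_{j\le k}(1+\pi_j)^{-1}$ and $b_k=\prod_{j\le k}(1-\pi_j)$.

The halves do not interact until $v$ is matched. Hence $v$ is free in the whole path exactly when it is free in both halves. Put $p=\pi_1+\dots+\pi_k$ and $\Lambda(p)=((K+p)/(K-p))^K$. Apply convexity of $\ln\frac{1+x}{1-x}$ to $\pi_1,\dots,\pi_k$ and $K-k$ zeros. This gives
$$
1-a_kb_k\ge1-1/\Lambda(p).
$$

By (2), it suffices to show that $(1+p)(1-1/\Lambda(p))/(2p)$ is nonincreasing on $(0,1]$. Its logarithmic derivative is
$$
\frac{2}{(1-p^2/K^2)(\Lambda-1)}-\frac1{p(1+p)} .
$$
The function $(1-p^2/K^2)\Lambda=(1+p/K)^{K+1}(1-p/K)^{-(K-1)}$ has nonnegative Taylor coefficients and begins $1+2p+(2-K^{-2})p^2$. Therefore $(1-p^2/K^2)(\Lambda-1)\ge2p(1+p)$, as required.

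For equiprobable values the final coverage tends to $1-1/\Lambda(1)$. Letting all values tend to $1$ proves optimality. ∎

## Appendix C: Proof of Proposition 2

The grid is a spanning subgraph of the $n\times n$ torus, so it suffices to treat the torus. In the retained subgraph, let $B$ be the set of vertices adjacent to a leaf. Let $A$ be the set of vertices all of whose neighbors lie in $B$. Matched vertices of $A$ have distinct partners in $B$, so
$$
1-h(p)\ge\Pr(v\in A)-\Pr(v\in B).
$$

A given lattice neighbor is a leaf attached to $v$ with probability $\lambda=pq^3\le27/256$. Pairwise nonadjacent vertices have disjoint sets of incident edges. Hence $\Pr(v\in B)=1-(1-\lambda)^4$.

Every vertex of degree at most one lies in $A$, which contributes $q^4+4\lambda$ to $\Pr(v\in A)$. Now suppose that $v$ has exactly two specified neighbors $w,w'$, an event of probability $p^2q^2$. Put $\beta=1-(1-\lambda)^3$.

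- For the two opposite pairs $w,w'$, both lie in $B$ with conditional probability $\beta^2$.
- For the four perpendicular pairs, one candidate leaf is shared and can attach to only one of $w,w'$. The conditional probability is $1-2(1-\lambda)^3+(1-\lambda)^4(1-2\lambda)=\beta^2-\lambda^2(1-\lambda)^4$.

These six conditional probabilities sum to
$$
\lambda^2(50-92\lambda+66\lambda^2-20\lambda^3+2\lambda^4)\ge40\lambda^2 .
$$
Also $4\lambda-1+(1-\lambda)^4\ge\lambda^2(6-4\lambda)\ge5.5\lambda^2$. With $s=pq\le1/4$, we obtain
$$
1-h(p)\ge q^4+\lambda^2(5.5+40s^2)\ge q^4+32s\lambda^2=q^4+32p^3q^7,
$$
because $5.5-32s+40s^2=(1-4s)(5.5-10s)\ge0$. ∎

## Appendix D: Proof of Proposition 3

Gan and Wang [13, Table I, dimer column] list the exact derivatives at time zero of the probability that a site of $\mathbb Z^2$ is free. By (3) these are $(-1)^kN_k$, with $N_0=1$ and the following values.

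| $k$ | $N_k$ | $k$ | $N_k$ |
|---|---|---|---|
| 1 | 4 | 7 | 14094572 |
| 2 | 28 | 8 | 292140492 |
| 3 | 268 | 9 | 6653993260 |
| 4 | 3212 | 10 | 164952149516 |
| 5 | 45868 | 11 | 4416119044972 |
| 6 | 756364 | 12 | 126863203272268 |

These counts involve only the ball of radius 12. They therefore equal $N_k(v)$ for at least $(n-24)^2$ vertices of $\Gamma_n$. Fix such a vertex $v$, and let
$$
X=\{0,1,2,5,6,11,12,18,19,28,29,41,42\}.
$$

For $0<q<1$, let $L$ be the polynomial of degree at most 12 that interpolates $z\mapsto q^z$ on $X$. For each integer $j\ge0$ there is a real $\xi$ with
$$
q^j-L(j)=\frac{(\ln q)^{13}q^\xi}{13!}\prod_{a\in X}(j-a)\le0 .
$$
The product is nonnegative because $X\setminus\{0\}$ consists of pairs of consecutive integers.

Let $(\omega_a)_{a\in X}$ solve the Vandermonde system $\sum_a\omega_aa^k=N_k$ for $0\le k\le12$. Then
$$
\mathbb E q^{J_v}\le\mathbb E L(J_v)=\sum_{a\in X}\omega_aq^a .
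$$
The solution is rational. To within $10^{-7}$, it is as follows.

| $a$ | $\omega_a$ | $a$ | $\omega_a$ |
|---|---|---|---|
| 0 | 0.1119236 | 18 | 0.0080708 |
| 1 | 0.0630415 | 19 | 0.0028060 |
| 2 | 0.3729900 | 28 | 0.0003152 |
| 5 | 0.1543103 | 29 | 0.0000047 |
| 6 | 0.1885621 | 41 | 0.0000007 |
| 11 | 0.0952464 | 42 | 0.0000007 |
| 12 | 0.0027280 | | |

In particular, all $\omega_a$ are positive. By Lemma 2, $v$ is covered with probability at least
$$
\sum_a\omega_a(1-q^a)=p\sum_{i\ge0}q^i\sum_{a>i}\omega_a\ge\underline g(p).
$$
The last step rounds the inner sums down for $i\le9$ and discards the rest. Averaging over vertices proves the claim, and $p=0,1$ follow by continuity. ∎

## Appendix E: Proof of Proposition 4

By Lemma 1 and Propositions 2 and 3, it suffices to show $\underline g\ge0.83\,\bar h$. We have $\underline g-0.83\,\bar h=pD(q)$, where
$$
\begin{aligned}
D(q)={}&0.058-0.005q-0.378(q^2+q^3)+0.452q^4+0.297q^5\\
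&+0.109(q^6+q^7+q^8+q^9)+26.56(1-q)^2q^7 .
\end{aligned}
$$
Divide $D$ by $(q-0.44)^2$, and round every coefficient of the quotient and remainder down. On $[0,1]$ this yields
$$
D(q)\ge(q-0.44)^2U(q)+0.001q-0.0003,
$$
with
$$
U(q)=0.3+1.33q+2.56q^2+2.81q^3+1.87q^4-4.5q^5-29.55q^6+26.66q^7 .
$$

Here $2.81q^3+1.87q^4\ge4.5q^5$. By the AM–GM inequality,
$$
1.33q+2.56q^2+26.66q^7\ge3.89q^2+4(6.665q^7)\ge5(3.89\cdot6.665^4)^{1/5}q^6\ge29.55q^6 .
$$
Thus $U\ge0.3$, and $D(q)\ge0.3(q-0.44)^2+0.001(q-0.3)$. This is positive for $q\ge0.3$. For $q<0.3$ the first term exceeds $0.005$, so it is positive there too. ∎

## Appendix F: Proof of Proposition 5

We use two published facts.

First, suppose finite graphs converge locally weakly to the Galton–Watson tree with Poisson$(x)$ offspring. Then the fraction of vertices covered by a maximum matching tends to $\min_{e^{-x}\le z\le1}\Phi(x,z)$. This is [10, Theorems 1 and 2] with $z=e^{-xt}$. The minimum equals $\kappa(x)$, since $\partial_z\Phi=\ln z+xe^{-xz}<0$ for $z<e^{-x}$.

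Second, by [9] (see [10, equation (2)]),
$$
\kappa(x)=2-t-(1+xt)e^{-xt}, \tag{4}
$$
where $t$ is the smallest root of $t=\exp(-xe^{-xt})$.

**Step 1: the value of $\rho_*$.** For $x\le2$, put $u=x/(1+x)\le2/3$. Then
$$
\kappa(x)\le\Phi(x,1-u)=u+\sum_{k\ge3}\Big(\frac1{k(k-1)}-\frac{(-1)^k}{k!}\Big)u^k .
$$
The coefficients are nonnegative, so the right side divided by $u$ is increasing. At $u=2/3$ this quotient is less than $1.19<1/0.807$.

For $2\le x\le4.2$, use the following values of $z$.

| Interval $[a,b]$ | $z$ | $\Phi(a,z)<$ | $\Phi(b,z)<$ |
|---|---|---|---|
| $[2,3]$ | 0.15 | 0.8247 | 0.9279 |
| $[3,3.3]$ | 0.10 | 0.9290 | 0.9509 |
| $[3.3,4.2]$ | 0.07 | 0.9502 | 0.9986 |

In each row, $x/(1+x)-0.807\,\Phi(x,z)$ is positive at both endpoints. It is concave on the interval, since its second derivative is at most $z^2-2/(1+b)^3<0$. For $x\ge4.2$, use $\kappa\le1$ and $x/(1+x)>0.807$. Hence $\rho_*\ge0.807$.

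For the upper bound, take $x=3.2$. At $t=0.093$ we have $\exp(-xe^{-xt})<t$, so the smallest root is below $0.093$. The right side of (4) decreases in $t$ on $[0,0.093]$, which gives $\kappa(3.2)>0.9433$. Therefore $\rho_*<(3.2/4.2)/0.9433<0.808$.

**Step 2: regular graphs.** Let $G$ be $d$-regular with $d\to\infty$. We claim that, for fixed $x>0$,
$$
g_G(x/d)\to\frac{x}{1+x},\qquad h_G(x/d)\to\kappa(x). \tag{5}
$$

A set of $j$ vertices meets at most $jd$ edges, and at least $j(d-j)$ edges leave it. Hence $k!(d-k)^k\le N_k(v)\le k!d^k$ for $d\ge k$. For a uniform vertex $v$, the method of moments shows that $J_v/d$ converges in law to an exponential variable of mean one. Lemma 2 gives the first limit.

Next explore $G_{x/d}$ breadth-first from a uniform vertex. While boundedly many vertices have been discovered, each explored vertex has $\mathrm{Bin}(d-O(1),x/d)$ new neighbors, and a cycle appears with probability $O(1/d)$. So the rooted neighborhood converges in law to the Poisson$(x)$ tree.

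For each $G$, take a disjoint union of many independent samples of $G_{x/d}$. By the law of large numbers, we can choose realizations that have this same local limit and whose maximum matchings cover a fraction $h_G(x/d)+o(1)$. Applying [10] to them gives the second limit.

By monotonicity and continuity of the limits, (5) holds uniformly on compact subsets of $(0,\infty)$.

**Step 3: nearly regular graphs.** Adding or deleting one edge changes the maximum matching size by at most one. The same holds for the greedy matching in a fixed order. Indeed, consider the earliest edge of a component of the symmetric difference of the two greedy matchings. It must be the changed edge, since otherwise an earlier edge of that component would have blocked it in one run. So the difference is at most one alternating path or cycle.

Choose $\varepsilon\to0$ so that the degree variance is at most $\varepsilon^3d^2$, and put $\Delta=\lceil(1+\varepsilon)d\rceil$. By Chebyshev's inequality, the degrees exceeding $\Delta$ sum to at most $(\varepsilon+\varepsilon^2)d|V|$. Delete all edges at those vertices, obtaining $G'$.

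Now repeatedly take two copies of the current graph and join the two copies of each vertex of degree below $\Delta$. This ends in a simple $\Delta$-regular graph. It consists of copies of $G'$ and, on average, $o(d)$ extra edges per vertex.

At $p=x/d$, the expected number of deleted or added edges that are retained is $o(1)$ per vertex. Since $\Delta/d\to1$, (5) holds for $G$ as well, again uniformly on compact sets.

**Step 4: the infimum over $p$.** For $p\le0.05/d$, inequality (1) gives $g_G/h_G\ge0.9-o(1)$. For $p\ge5/d$, we have $g_G/h_G\ge g_G(5/d)\to5/6$. Both constants exceed $\rho_*$. Lemma 1 and (5) now give $\rho(G)\to\rho_*$.

Finally, $G(n,p)$ with law $F$ is equivalent to the complete graph $K_n$ with weights that are zero with probability $1-p$ and otherwise drawn from $F$. Hence $\inf_{p,F}PR(G(n,p),F)=\rho(K_n)\to\rho_*$. ∎

## Appendix G: Proof of Proposition 6

Absorb any atom at zero into $p_n$. Let $\pi_1,\dots,\pi_K$ be the probabilities of the positive values in decreasing order. Passing to a subsequence, assume $np_n\to c\in[0,\infty]$.

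If $c=0$, the isolated-edge argument for (1) applies to each layer in (2), and $PR\to1$. If $c=\infty$, the vertices left free by the first class form an independent set in $G(n,p_n\pi_1)$. With high probability this set has size $o(n)$, so again $PR\to1$.

Let $0<c<\infty$. Within one class, the highest-numbered undecided vertex takes its highest-numbered undecided neighbor, if it has one. On $G(N,z/N)$, when $y$ vertices are undecided, this step leaves one vertex free with probability $(1-z/N)^{y-1}$ and otherwise matches two. This is the chain of the modified greedy algorithm in [7], whose free fraction converges in probability to
$$
\int_0^1\frac{e^{-zs}}{2-e^{-zs}}\,ds=\frac{\ln(2-e^{-z})}{z}.
$$

Given the first $k-1$ classes, pairs of free vertices belong to class $k$ independently, with probability $(1+o(1))c\pi_k/n$. The limiting free fractions therefore satisfy $m_0=1$ and
$$
m_k=m_{k-1}\frac{\ln(2-e^{-z_k})}{z_k},\qquad z_k=c\pi_km_{k-1}.
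$$

We have $\ln(2-e^{-z})\le z/(1+z)$ for $z\ge0$. To see this, note that $e^{z/(1+z)}+e^{-z}$ equals $2$ at zero. Its derivative is nonnegative because $y-1/y\ge2\ln y$ for $y=1+z\ge1$.

It follows that $1/m_k\ge1/m_{k-1}+c\pi_k$. With $x_k=c(\pi_1+\dots+\pi_k)$,
$$
1-m_k\ge\frac{x_k}{1+x_k}\ge\rho_*\kappa(x_k).
$$
Now (2), averaged over the graph, proves the lower bound.

For optimality, take $p_n=c/n$ and $K$ equiprobable values in $[1,1+1/K]$. Taylor expansion gives $1/m_k=1/m_{k-1}+c/K+O(K^{-2})$, so $1-m_K\to c/(1+c)$ as $K\to\infty$. The expected optimum is at least $(\kappa(c)+o(1))n/2$. Choosing $c$ with $c/((1+c)\kappa(c))$ arbitrarily close to $\rho_*$ finishes the proof. ∎

## Appendix H: Proof of Proposition 7

Use the clocks of Appendix A, and let $e=uv$ be an independent uniform edge. Let $f(t)$ be the probability that both $u$ and $v$ are free at time $t$. Then $r(t)=\int_0^tf$ is the probability that $e$ has been selected by time $t$, and $\theta=dr$. The function $f$ is analytic, positive and nonincreasing.

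**Step 1: a counting identity.** Run a second process on $G-u-v$ with the same clocks. Let $\varphi(t)$ count the edges of $G$ that join $\{u,v\}$ to vertices free in this second process. Put
$$
a(t)=\exp\Big(-\int_0^t(1+\varphi(s))\,ds\Big),\qquad R(t)=\int_0^ta(s)\,ds .
$$

The two processes agree outside $\{u,v\}$ while $u$ and $v$ are both free. Condition on $e$ and on the clocks of $G-u-v$. Then $a(t)$ is the probability that both $u$ and $v$ are free, and $R(t)$ is the probability that $e$ has been selected. Hence $\mathbb Ea=f$ and $\mathbb ER=r$.

If $e$ is selected, the processes agree outside $\{u,v\}$ forever. So $|E|\,\mathbb E[R\varphi]$ is the expected number of pairs consisting of a selected edge and an edge joining it to a free vertex. Each edge with exactly one free endpoint occurs in exactly one such pair. By regularity, a uniform endpoint of a uniform edge is free with probability $1-dr$. Therefore
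$$
\mathbb E[R\varphi]=2(1-dr-f). \tag{6}
$$

**Step 2: an entropy inequality.** Let $H(t)=\mathbb E[R\ln(a/R)]$. Since $\varphi$ is bounded, $H(0+)=0$, and the pathwise derivative of $R\ln(a/R)$ is $O(1+|\ln t|)$ on bounded intervals. Thus $H$ is absolutely continuous, and almost everywhere
$$
H'=\mathbb E\big[a\ln(a/R)-a-(1+\varphi)R\big].
$$

As functions of $(a,R)$, the expression $a\ln(a/R)$ is jointly convex and $R\ln(a/R)$ is jointly concave. Jensen's inequality and (6) give
$$
H\le r\ln(f/r),\qquad H'\ge f\ln(f/r)-f-r-2(1-dr-f).
$$
On the other hand, $(r\ln(f/r))'=f\ln(f/r)-f+rf'/f$. Define
$$
S=\frac{rf'}{f}+2-(2d-1)r-2f .
$$
Then $S\ge(r\ln(f/r)-H)'$ almost everywhere, and so
$$
I(t):=\int_0^tS(s)\,ds\ge r\ln(f/r)-H\ge0. \tag{7}
$$

**Step 3: integration by parts.** Define
$$
C(t)=\frac{f-1+(2d-1)r}{r^2}.
$$
Direct differentiation, using $r'=f$, gives $C'=fS/r^3$.

A connected set of three vertices meets $3d-2$ edges, or $3d-3$ if it is a triangle. Hence (3) gives
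$$
f'(0)=-(2d-1),\qquad f''(0)=2d-1+(2d-2)(3d-2)-2\tau .
$$
It follows that $C$ extends analytically to zero, with
$$
C(0)=\tfrac12\big(f''(0)-(2d-1)^2\big)=(d-1)^2-\tau=C_0 .
$$

In particular, $S=r^3C'/f=O(t^3)$ and $I=O(t^4)$ near zero. Integration by parts therefore has no boundary term at zero:
$$
C(t)-C_0=\frac{f(t)I(t)}{r(t)^3}-\int_0^t\Big(\frac f{r^3}\Big)'I\,ds\ge0 .
$$
The inequality uses (7) and the fact that $f/r^3$ is decreasing.

Thus $f\ge1-(2d-1)r+C_0r^2$. Multiplying by $d$ and substituting $\theta=dr$ proves the proposition. ∎

## Appendix I: Proof of Proposition 8

For $d=1$ the algorithm is optimal, so let $d\ge2$. Suppose that $c\in(0,1)$ satisfies
$$
\Psi(y):=d(1-c)-(d-1)y+\frac{C_0}{d}y^2\ge0\qquad\text{for }0\le y\le c. \tag{8}
$$
Then $y(t)=c(1-e^{-dt})$ satisfies
$$
y'=d(c-y)\le d-(2d-1)y+\frac{C_0}{d}y^2 .
$$
Proposition 7 and the comparison principle for scalar differential inequalities give $\theta\ge y$. Isolated vertices cannot be covered, so $h_G(1-e^{-t})\le1-e^{-dt}$. Lemma 1 now gives $\rho(G)\ge c$.

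If $C_0>0$, the choice $c=1-(d-1)^2/(4C_0)$ makes $\Psi$ a perfect square. For triangle-free graphs this is $c=3/4$. In general $\tau\le d-1$, so $C_0\ge(d-1)(d-2)$. This proves the displayed bound for $d\ge3$, which is at least $2/3$ for $d\ge5$.

It remains to obtain $2/3$ for $d=2,3,4$. We may treat components separately. Take $c=2/3$ in (8).

- If $d=2$, then $\Psi(y)\ge2/3-y\ge0$.
- If $d=4$, then $C_0\ge6$ and $\Psi(y)\ge(2-3y)(4-3y)/6\ge0$.
- If $d=3$ and the component is not $K_4$, each vertex lies in at most two triangles. Then $\tau\le4/3$, so $C_0\ge8/3$ and $\Psi(y)\ge(1-2y/3)(1-4y/3)\ge0$.

Finally, consider a subgraph of $K_4$. If it has no perfect matching, greedy is optimal. Otherwise, at least two of its edges lie in perfect matchings and at most two do not. The first scanned edge then leads to a perfect matching with probability at least $1/2$, so the expected greedy size is at least $3/2$. Lemma 1 gives $\rho(K_4)\ge3/4$. ∎
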